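# Discount Allocation for Benefit Maximization: A Tight $(1-1/e)^2$ Approximation for Benefit Matrices with Few Positive Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** In discount allocation for benefit maximization, a seller spends a budget on discounts, adoption spreads through a social network, and every pair of adopters yields a benefit. Gao, Gu and Wang proved that the problem is NP-hard and gave local improvement procedures without an approximation ratio. We determine its approximability when the matrix of pairwise benefits has a bounded number of positive eigenvalues. This class includes uniform benefits, low-rank benefits and all distances of negative type. On every directed network, our polynomial-time algorithm obtains in expectation $(1-1/e)^2-\varepsilon$ times the optimum, less an arbitrarily small inverse-polynomial fraction of the total pairwise benefit. The additive term can be dropped whenever the optimum is at least an inverse-polynomial fraction of that total. Any larger constant ratio is NP-hard to achieve, even for uniform benefits. For arbitrary benefits on $n$ users we obtain ratio $\Omega(1/\sqrt n)$, with the same additive term.

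**Keywords:** Social Networks; Discount; Benefit Maximization; Approximation Threshold; Quadratic Programming.

## 1 Introduction

Influence maximization asks for a few initial adopters whose recommendations reach as many users as possible. Its objective is submodular, and the optimal approximation ratio is $1-1/e$ [2, 15]. For a product such as an online game, however, revenue comes from interactions between adopters. Gao, Gu and Wang [1] model this by giving each pair of users a benefit $b(u,v)$, collected when both become active. The seller starts the cascade by offering discounts, which users may refuse. The resulting problem is called discount allocation for benefit maximization (DABMP).

In [1] the problem is shown to be NP-hard, its objective is written as a difference of two monotone submodular functions, and three procedures that seek a local maximum are derived. No bound relates their output to the optimum. A constant ratio for all benefit functions is unlikely, since the problem contains densest $k$-subgraph [3, 16]. To our knowledge, the best possible ratio was unknown even for $b\equiv1$.

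We find this ratio for a large class of benefit functions, with no restriction on the network. The *index* of $b$ is the number of positive eigenvalues of the matrix $(b(u,v))$ with zero diagonal. Quadratic forms of bounded index can be maximized efficiently over a polytope, up to a small error. But the expected benefit is not a quadratic form in the activation probabilities, because the cascade correlates the users. When large cascades are rare, these correlations can account for nearly all of the benefit. We show that the correlations can be handled by linear constraints, at no cost in the worst-case ratio.

Let $\mathrm{OPT}$ be the optimal expected benefit and $T$ the sum of all pairwise benefits. Our results are the following.

- For every benefit function we give a quadratic relaxation whose solutions can be rounded with ratio $(1-1/e)^2$, up to sampling error (Theorem 3).
- For bounded index and fixed $\varepsilon>0$, we find a feasible allocation of expected benefit at least $((1-1/e)^2-\varepsilon)\mathrm{OPT}-\delta T$, in time polynomial in the input size and $1/\delta$ (Theorem 4). If $\mathrm{OPT}/T$ is at least inverse polynomial, the guarantee is purely multiplicative (Corollary 1).
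- The ratio $(1-1/e)^2+\varepsilon$ is NP-hard to achieve, already for $b\equiv1$, which has index one (Theorem 1).
- For arbitrary benefits we obtain expected benefit $\Omega(\mathrm{OPT}/\sqrt n)-\delta T$, in time polynomial in the input size and $1/\delta$ (Theorem 5).

The algorithms work for the independent cascade (IC) model used in [1], and for every efficiently samplable triggering model, including the linear threshold model.

## 2 Related Work

Kempe et al. [2] introduced influence maximization and the triggering model. Wang et al. [3] studied benefits on the edges between active users. They gave a reduction from densest $k$-subgraph and applied the sandwich method of Lu et al. [6]. Gao et al. [4] used this method for benefits on all pairs, and Guo et al. [5] used it for general marketing strategies. These guarantees depend on the gap between the objective and its submodular bounds. The gap can be large even for $b\equiv 1$: with no propagation and $k\ge2$ seeds, the lower bound of [3] is zero and its upper bound is $(n-1)/(k-1)$ times the objective. Discounts were studied by Yang et al. [7] and by Yuan and Tang [8], with the number of adopters as the objective.

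Cevallos et al. [9] gave an approximation scheme for selecting a set of maximum total pairwise distance, for distances of negative type. Their problem has no diffusion. They solve a quadratic relaxation on slices where it is concave. We use the same principle, in the form of a search over the nonconcave directions, which goes back to Vavasis [10].

Several other tools are borrowed. Reverse reachable sets are due to Borgs et al. [11]. Pairs of them appear in [3], and linear programs over them in [12]. Our resampling step is a standard exploration argument from percolation, related to the van den Berg–Kesten inequality [13]. Enumeration followed by scaled independent rounding is a standard treatment of a budget [14]. What is new here is the relaxation and its sharp rounding inequality.

## 3 Problem Formulation

We recall the problem, describe benefit functions of small index, and prove the hardness result. Throughout, $c=1-1/e$.

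### 3.1 Discount Allocation for Benefit Maximization

The network is a directed graph $G=(V,E)$ with $n\ge2$ users. There is a finite set $D$ of positive discounts. User $v$ accepts discount $d$ with probability $p_v(d)$, where $p_v$ is nondecreasing and $p_v(0)=0$. An *offer* is an element $w=(v,d)$ of $W=V\times D$, and its cost is $d(w)=d$. An *allocation* is a set $C\subseteq W$. Each user $v$ responds independently to the largest discount $d_v(C)$ offered to it, which is $0$ if there is none. Users who accept become seeds.

In a triggering model, each user $v$ independently draws a set $\Gamma_v$ of in-neighbors, and the edges from $\Gamma_v$ to $v$ are *live*. The active users are those reachable from a seed along live edges. In the IC model each in-neighbor $u$ joins $\Gamma_v$ independently with probability $p_{uv}$. We assume only that $\Gamma_v$ can be sampled in polynomial time.

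**Definition 1** (DABMP [1])**.** *Given symmetric benefits $b(u,v)\ge0$ and a budget $H$, find an allocation $C$ with $\sum_v d_v(C)\le H$ that maximizes*
$$f(C)=\sum_{\{u,v\}\subseteq V,\ u\ne v}b(u,v)\Pr[u\text{ and }v\text{ are active}].$$

Write $d(C)=\sum_{w\in C}d(w)$. Every allocation with $d(C)\le H$ is feasible. Fix an optimal allocation $C^*$. After deleting all but the largest offer to each user, we may assume $d(C^*)\le H$.

A *realization* $\omega$ gives each user $v$ an independent state $(\Gamma_v,r_v)$, where $r_v$ is uniform on $(0,1]$ and independent of $\Gamma_v$. Offer $(v,d)$ is accepted if $r_v\le p_v(d)$. Let $R_u(\omega)$ be the set of users with a live path to $u$, including $u$, and put
$$A_u(\omega)=\{(s,d)\in W:\ s\in R_u(\omega),\ r_s\le p_s(d)\}.$$
Let $Z_C(A)$ be $1$ if $C\cap A\neq\emptyset$ and $0$ otherwise. User $u$ is active exactly when $Z_C(A_u(\omega))=1$. Hence
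$$f(C)=\frac12\sum_{u\ne v}b(u,v)\,\mathbb E\big[Z_C(A_u(\omega))\,Z_C(A_v(\omega))\big],\tag{1}$$
where the sum is over ordered pairs.

Let $T=\frac12\sum_{u\ne v}b(u,v)$, which we assume is positive. A family of instances is *well conditioned* if $T/\mathrm{OPT}$ is bounded by a polynomial in the input size. For example, suppose that any two users can be offered, within the budget, discounts that each accepts with probability at least $p_0$. Then $\mathrm{OPT}\ge p_0^2T/n^2$, so an inverse-polynomial $p_0$ suffices. The sample bound in [5] depends on a similar ratio.

### 3.2 Index of the Benefit Function

Let $M$ be the symmetric matrix with $M_{uv}=b(u,v)$ for $u\neq v$ and $M_{uu}=0$.

**Definition 2** (Index)**.** *The index of $b$ is the number of positive eigenvalues of $M$.*

Equivalently, the index is the least codimension of a subspace on which $\xi^{\top}M\xi\le0$. This gives the following examples.

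- If $b$ agrees off the diagonal with a symmetric matrix of rank $r$ with nonnegative diagonal, its index is at most $r$. This covers inner products of $r$-dimensional interest vectors, and arbitrary benefit tables on $r$ user types.
- A distance is of *negative type* if $\xi^{\top}M\xi\le0$ whenever $\sum_u\xi_u=0$. Its index is at most one, although its rank may be $n$. Examples are $b\equiv1$, the $\ell_1$ and $\ell_2$ distances in any dimension, and the Jaccard distance; see [9].
- The index of a sum is at most the sum of the indices.

### 3.3 Hardness Result

**Theorem 1.** *For every $\varepsilon>0$, it is NP-hard to approximate DABMP under the IC model within $(1-1/e)^2+\varepsilon$, even on well-conditioned instances with $b\equiv1$.*

*Proof.* Feige [15] proved that the following is NP-hard for every fixed $\nu>0$. Given subsets of a universe $U$ and an integer $H$, distinguish the case in which some $H$ sets cover $U$ from the case in which any $H$ sets cover at most $(c+\nu)|U|$ elements. We may assume $H\geq 2$ and $c+2\nu\le1$.

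Create one user for each set and $L=\lceil H/\nu\rceil$ users for each element. Add an edge of probability one from each set to every copy of each of its elements. Take $D=\{1\}$, $p_v(1)=1$, $b\equiv1$ and budget $H$. These instances are well conditioned.

In the first case at least $L|U|$ users can be activated. In the second case at most $(c+\nu)L|U|+H\le(c+2\nu)L|U|$ can. The optimum is therefore at least $\binom{L|U|}{2}$ in the first case and at most $(c+2\nu)^2\binom{L|U|}{2}$ in the second. Choose $\nu$ with $(c+2\nu)^2<c^2+\varepsilon$. $\square$

On these instances $f$ can be evaluated exactly, so a randomized algorithm with this ratio in expectation would imply $\mathrm{NP}=\mathrm{RP}$.

Some restriction on $b$ is needed for a constant ratio. With no propagation, free samples and $M$ an adjacency matrix, DABMP is densest $k$-subgraph [3]. That problem has no constant-factor approximation under the Exponential Time Hypothesis [16].

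## 4 Decomposition

We split $f$ into a quadratic form in the activation probabilities and a correction for correlations. The correction compares two realizations through the following operation.

**Definition 3** (Splice)**.** *For realizations $\omega,\omega'$ and a user $u$, the splice $\omega\circ_u\omega'$ takes the states of users in $R_u(\omega)$ from $\omega$, and all other states from $\omega'$. For $v\ne u$, put*
$$A=A_u(\omega),\qquad B=A_v(\omega\circ_u\omega'),\qquad B'=A_v(\omega').$$

**Lemma 1.** *We always have $B\setminus A\subseteq B'$. If $\omega'$ is an independent copy of $\omega$, or if $\omega'=\omega$, then $(A,B)$ has the same distribution as $(A_u(\omega),A_v(\omega))$.*

*Proof.* Let $\tilde\omega=\omega\circ_u\omega'$. For a fixed set $U\ni u$, the event $R_u=U$ says that no live edge enters $U$ from outside and that every user of $U$ reaches $u$ inside $U$. It depends only on the states of users in $U$. Hence $R_u(\tilde\omega)=R_u(\omega)$ and $A_u(\tilde\omega)=A$.

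Let $(s,d)\in B\setminus A$. This offer is accepted in $\tilde\omega$ but is not in $A_u(\tilde\omega)$, so $s\notin R_u(\tilde\omega)$. A live path from $s$ to $v$ in $\tilde\omega$ therefore avoids $R_u(\tilde\omega)$. All users on it take their states from $\omega'$, which gives $(s,d)\in B'$.

If $\omega'=\omega$, then $\tilde\omega=\omega$. If they are independent, condition on $R_u(\omega)=U$ and on the states of $\omega$ in $U$. The states outside $U$ have their original product distribution, both in $\omega$ and in $\tilde\omega$. So $\tilde\omega$ is distributed as $\omega$, and $(A,B)=(A_u(\tilde\omega),A_v(\tilde\omega))$. $\square$

For $x\in\mathbb R^W$ and $A\subseteq W$, write $x(A)=\sum_{w\in A}x_w$.

**Theorem 2.** *Let $C$ be an allocation, $x$ its indicator vector, and $q$ its vector of activation probabilities. With the sets of Definition 3, let $\kappa_{uv}=Z_C(A)\,(Z_C(B)-Z_C(B'))$. For independent $\omega,\omega'$,*
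$$f(C)=\frac12q^{\top}Mq+\frac12\sum_{u\ne v}b(u,v)\,\mathbb E[\kappa_{uv}].\tag{2}$$
*Moreover, for all $\omega,\omega'$,*
$$-1\le\kappa_{uv}\le\min\big\{x(A\cap B),\ Z_C(A),\ 1-Z_C(B'),\ 1+x(B)-Z_C(A)-Z_C(B')\big\}.\tag{3}$$

*Proof.* Independence gives $\mathbb E[Z_C(A)Z_C(B')]=q_uq_v$, so (2) follows from (1) and Lemma 1.

Clearly $\kappa_{uv}\in\{-1,0,1\}$. The first three upper bounds are nonnegative, so they need checking only when $\kappa_{uv}=1$. Then $C$ meets $A$ and $B$ and misses $B'$. Since $B\setminus A\subseteq B'$, it meets $A\cap B$, and all three bounds hold. The fourth bound is nonnegative if $Z_C(A)=0$, and equals $x(B)-Z_C(B')\ge\kappa_{uv}$ if $Z_C(A)=1$. $\square$

## 5 Algorithm

We turn Theorem 2 into a quadratic program and round its solution. Scale the benefits so that $T=1$, and let $\zeta\in(0,1)$ be an accuracy parameter.

### 5.1 Quadratic Upper Bound

Draw $N=\lceil8\zeta^{-2}(|W|+\ln(4/\zeta))\rceil$ independent realizations $\omega_1,\dots,\omega_N$. For each tuple $\iota=(u,v,i,j)$ with $u\ne v$ and $1\le i,j\le N$, let $A_\iota,B_\iota,B'_\iota$ be the sets of Definition 3 for $(\omega,\omega')=(\omega_i,\omega_j)$. Give $\iota$ the weight $\mu_\iota=b(u,v)/(2N^2)$. The weights sum to one. Define
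$$\hat f(C)=\sum_\iota\mu_\iota Z_C(A_\iota)Z_C(B_\iota),\qquad \hat g(C)=\sum_\iota\mu_\iota\big(Z_C(B'_\iota)-Z_C(B_\iota)\big).$$
By Lemma 1, $\mathbb E\hat f(C)=f(C)$ and $\mathbb E\hat g(C)=0$.

Call the sample *accurate* if $|\hat f(C)-f(C)|\le\zeta$ and $|\hat g(C)|\le\zeta$ for all $C\subseteq W$. Changing one realization affects tuples of total weight at most $2/N$, so it changes each quantity by at most $4/N$. McDiarmid's bounded differences inequality [17] and a union bound give
$$\Pr[\text{the sample is not accurate}]\le4\cdot2^{|W|}e^{-N\zeta^2/8}\le\zeta.\tag{4}$$

For a polytope $X\subseteq[0,1]^W$, let $P(X)$ be the polytope of points $(x,z,\kappa)$ with $x\in X$ and
$$0\le z_{ui}\le\min\{1,\ x(A_u(\omega_i))\}\qquad\text{for all }u,i,\tag{5}$$
$$-1\le\kappa_\iota\le\min\{x(A_\iota\cap B_\iota),\ z_{ui},\ 1-z_{vj},\ 1+x(B_\iota)-z_{ui}-z_{vj}\}\qquad\text{for all }\iota.\tag{6}$$
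With $\bar z_u=\frac1N\sum_iz_{ui}$, the objective is
$$F(x,z,\kappa)=\sum_\iota\mu_\iota(z_{ui}z_{vj}+\kappa_\iota)=\frac12\bar z^{\top}M\bar z+\sum_\iota\mu_\iota\kappa_\iota.\tag{7}$$
Since $\kappa_\iota\le1-z_{vj}$, we have $F\le1$ on $P(X)$.

Suppose the indicator vector of $C$ lies in $X$. Set $z_{ui}=Z_C(A_u(\omega_i))$ and define $\kappa$ as in Theorem 2. By (3) this is a point of $P(X)$, which we call the *point of $C$*. Its value is $F=\hat f(C)$.

### 5.2 Lower Bound by Rounding

Let $\phi(s)=1-e^{-s}$ and $\eta=c^2-1/e$. Note that $0.399<c^2<0.4$ and $0<\eta<0.032$. The next inequality is the core of the analysis. Its right side can be negative, but it is antisymmetric in $a$ and $t$ and will cancel when we sum over the tuples.

**Lemma 2.** *Let $a,t\in[0,1]$, let $h,\gamma\ge0$, and let $\kappa\le\min\{\gamma,\ a,\ 1-t,\ 1+h+\gamma-a-t\}$. Then*
$$c\,\phi(h+\gamma)-e^{-a}\phi(h)+e^{-1}\phi(\max\{h,t\})-c^2(at+\kappa)\ \ge\ \eta\,at(t-a).\tag{8}$$

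*Proof.* Put $y=1-a$ and $h_0=\max\{0,t-y\}$. We first change $h,\gamma,\kappa$ in ways that preserve the hypotheses and do not increase the left side.

Suppose $h<h_0$. The fourth bound on $\kappa$ then reads $\kappa\le h+\gamma-h_0$, and it implies the first as long as $h\le h_0$. Raise $h$ and lower $\gamma$ at equal rates until $h=h_0$ or $\gamma=0$. Since $h_0\le t$, only the term $-e^{-a}\phi(h)$ changes, and it decreases. If still $h<h_0$, raise $h$ and $\kappa$ at equal rates until $h=h_0$. During this step $\kappa\le h-h_0\le0$, so the hypotheses hold. The left side has derivative $(c-e^{-a})e^{-h}-c^2\le c-1/e-c^2<0$.

So assume $h\ge h_0$. Now the first bound on $\kappa$ implies the fourth, and we may replace both $\kappa$ and $\gamma$ by $\max\{\kappa,0\}$. For $h>t$, the derivative of the left side in $h$ is $e^{-h}(ce^{-\kappa}-e^{-a}+e^{-1})$. This is nonnegative because $\kappa\le a$. So we may also assume $h\le t$.

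It remains to prove that
$$\Phi(h,\kappa):=c\,\phi(h+\kappa)-e^{-a}\phi(h)+e^{-1}\phi(t)-c^2(at+\kappa)\ \ge\ \eta\,at(t-a)$$
on the rectangle $h_0\le h\le t$, $0\le\kappa\le\min\{a,1-t\}$. The function $\Phi$ is affine in $e^{-h}$ for fixed $\kappa$, and concave in $\kappa$ for fixed $h$. It therefore suffices to check the corners.

Let $\psi(s)=\phi(s)/s=\int_0^1e^{-s\theta}\,d\theta$, with $\psi(0)=1$. This function is convex and decreasing. On $[0,1]$ it satisfies
$$\psi(s)\ge c,\qquad\psi'(s)\le\psi'(1)=2/e-1<-1/4,\qquad\psi(s)\ge1-s/2.$$
We also use $t-a\le y$.

*Case 1: the corner $(t,0)$.* Since $\psi(a)\ge c+y/4$,
$$\Phi=at\big(\psi(a)\psi(t)-c^2\big)\ge\frac c4\,aty\ge\eta\,at(t-a).$$

*Case 2: the corner $(t,1-t)$, where $t\ge y$.* Here
$$\Phi=yt\big(c^2-e^{y-1}\psi(y)\psi(t)\big)\ge yt\big(c^2-J(y)\big),\qquad J(y)=e^{y-1}\psi(y)^2=\frac{e^y-2+e^{-y}}{e\,y^2}.$$
The power series of $J$ has nonnegative coefficients, so $J$ is convex on $[0,1]$. As $J(0)=1/e$ and $J(1)=c^2$, we get $c^2-J(y)\ge(1-y)\eta=a\eta$. Hence $\Phi\ge\eta\,aty\ge\eta\,at(t-a)$.

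*Case 3: the corner $(t,a)$, where $t\le y$.* Here $\Phi=\phi(a)\phi(1+t)-c^2a(1+t)$. Both sides vanish if $a=0$. Otherwise
$$\frac{\Phi-\eta\,at(t-a)}{a}=\psi(a)\phi(1+t)-c^2(1+t)-\eta\,t(t-a).$$
For fixed $t$, the derivative of this expression in $a$ is at most $-c/4+\eta<0$. Its minimum over $0<a\le1-t$ is at $a=1-t$, where it is nonnegative by Case 2.

*Case 4: the two corners with $h=h_0=0$, where $t\le y$.* We have $c\,\phi(\kappa)\ge c^2\kappa$ and $\psi(t)-a\ge y-t/2\ge y/2$. Using $c^2=1/e+\eta$,
$$\Phi-\eta\,at(t-a)\ge t\Big(\frac{\psi(t)-a}{e}-\eta\,a(y+t)\Big)\ge ty\Big(\frac1{2e}-2\eta\Big)\ge0.$$

*Case 5: the corner $(t-y,1-t)$, where $t\ge y$.* Here
$$\Phi=c\,\phi(a)-e^{-a}\phi(t-y)+e^{-1}\phi(t)-c^2(1-yt).$$
It suffices to show $\Phi\ge\eta\,yt$. For $y=0$ both sides vanish. For $y>0$, expanding and using $1-c^2=(1+c)/e$ gives
$$\Phi-\eta\,yt=\frac{e^y-1}{e}\left[e^{-t}(e^y+1)+\frac{ty}{e^y-1}-1-c\right].$$
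We have $e^y\ge1+y+y^2/2$, $\ y/(e^y-1)\ge1-y/2$ and $2e^{-t}+t\ge1+\ln2$. Since $t\le1$, the bracket is at least
$$\ln2-c+\frac{y+y^2/2}{e}-\frac y2\ \ge\ \ln2-c-\frac e2\Big(\frac12-\frac1e\Big)^2>0.06-0.03>0.$$

*Case 6: the corner $(t-y,0)$, where $t\ge y$.* Here
$$\Phi=(c-e^{-a})\phi(t-y)+e^{-1}\phi(t)-c^2at.$$
If $c\le e^{-a}$, this is at least $\Phi(t,0)$, and Case 1 applies. Otherwise, for fixed $a$, the difference $\Phi-\eta\,at(t-a)$ is concave in $t\in[y,1]$. It is nonnegative at $t=y$ by Case 4 and at $t=1$ by Case 5.

Cases 1, 3 and 4 cover the corners when $t\le y$. Cases 1, 2, 5 and 6 cover them when $t\ge y$. $\square$

Let $S_x$ be the random allocation that contains each offer $w$ independently with probability $\phi(x_w)$.

**Theorem 3.** *For every benefit function, every accurate sample and every $(x,z,\kappa)\in P(X)$,*
$$\mathbb E f(S_x)\ge(1-1/e)^2F(x,z,\kappa)-2\zeta.$$

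*Proof.* Write $S=S_x$. It misses a set $A\subseteq W$ with probability $e^{-x(A)}$. Fix $\iota=(u,v,i,j)$, drop the subscript, and put
$$a=z_{ui},\qquad t=z_{vj},\qquad h=x(B\setminus A),\qquad\gamma=x(A\cap B).$$
The set $S$ meets $B$ with probability $\phi(h+\gamma)$. It meets $B$ and misses $A$ with probability $e^{-x(A)}\phi(h)$. Therefore
$$\mathbb E\Big[Z_S(A)Z_S(B)+\frac{Z_S(B')-Z_S(B)}{e}\Big]=c\,\phi(h+\gamma)-e^{-x(A)}\phi(h)+e^{-1}\phi(x(B')).$$
By (5) and Lemma 1, $x(A)\ge a$ and $x(B')\ge\max\{h,t\}$. By (6), Lemma 2 applies. So the right side is at least $c^2(at+\kappa_\iota)+\eta\,at(t-a)$. Summing with the weights $\mu_\iota$ gives
$$\mathbb E\big[\hat f(S)+\hat g(S)/e\big]\ge c^2F+\eta\sum_\iota\mu_\iota z_{ui}z_{vj}(z_{vj}-z_{ui}).$$
The last sum is zero, because the terms for $(u,v,i,j)$ and $(v,u,j,i)$ cancel. Finally, accuracy gives $f(S)\ge\hat f(S)+\hat g(S)/e-2\zeta$ for every $S$. $\square$

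### 5.3 Procedure

The set $S_x$ may exceed the budget. To control its cost, we enumerate the expensive offers. Fix an integer $k\ge3$. A *guess* is a pair $(K,\tau)$ with $K\subseteq W$, $|K|\le k^3$, $\tau\in D\cup\{0\}$ and
$$H':=H-d(K)-k^2\tau\ge0.$$
There are $|W|^{O(k^3)}$ guesses. The polytope of a guess is
$$X(K,\tau)=\Big\{x\in[0,1]^W:\ \sum_{w\notin K}d(w)x_w\le H',\ \ x_w=0\text{ if }w\notin K\text{ and }d(w)>\tau\Big\}.$$
For $x$ in this polytope, $\mathrm{Round}(x)$ draws a set $S'$ containing each $w$ independently with probability $(1-1/k)\phi(x_w)$. It returns $S'$ if $d(S')\le H$, and $\emptyset$ otherwise. Its output is always feasible.

**Lemma 3.**

*(a) There is a set $C'\subseteq C^*$ with $f(C')\ge(1-2/k)\mathrm{OPT}$ whose indicator vector lies in the polytope of some guess.*

*(b) For every guess and every $x\in X(K,\tau)$, we have $\mathbb Ef(\mathrm{Round}(x))\ge(1-3/k)\,\mathbb Ef(S_x)$.*

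*Proof.* In a fixed realization, an active pair stays active as long as at most two particular offers are kept. So a random deletion that removes each offer with probability at most $1/k$ preserves, in expectation, at least a $1-2/k$ fraction of $f$.

(a) If $|C^*|\le k^3$, take $C'=K=C^*$ and $\tau=0$. Otherwise split the $k^3$ most expensive offers of $C^*$ into $k$ groups of size $k^2$, and let $\tau$ be the least cost among these offers. By the observation above, deleting some group leaves a set $C'$ with $f(C')\ge(1-2/k)\mathrm{OPT}$. Let $K$ be the union of the other groups. The offers in $C'\setminus K$ cost at most $\tau$ each, and at most $H-d(K)-k^2\tau$ in total.

(b) The same observation gives $\mathbb Ef(S')\ge(1-2/k)\mathbb Ef(S_x)$. The cost $Y=d(S'\setminus K)$ has mean at most $(1-1/k)H'$ and variance at most $\tau H'$. If $\tau H'=0$, then $Y=0$. Otherwise Chebyshev's inequality gives
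$$\Pr\big[Y>H'+(k^2-2)\tau\big]\le\frac{\tau H'}{\big(H'/k+(k^2-2)\tau\big)^2}\le\frac{k}{4(k^2-2)}\le\frac1k.$$

Fix a realization $\omega$, a pair $u,v$ and an ordering of $W$. Partition the event that $S'$ meets both $A_u(\omega)$ and $A_v(\omega)$ according to the first offer of $S'$ in each set. Conditioning on one part forces at most two offers into $S'$, forces some others out, and leaves the rest independent with their original probabilities. So with conditional probability at least $1-1/k$,
$$d(S')\le d(K)+2\tau+H'+(k^2-2)\tau=H.$$
By (1), $\mathbb Ef(\mathrm{Round}(x))\ge(1-1/k)\mathbb Ef(S')$, and the claim follows. $\square$

It remains to maximize $F$. We allow a threshold $\lambda\ge0$ and let $\rho$ be the number of eigenvalues of $M$ greater than $\lambda$. For $\lambda=0$, this is the index. The spectral decomposition gives
$$M-\lambda I=\Xi^{\top}\Xi-\Upsilon^{\top}\Upsilon,$$
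where $\Xi$ has $\rho$ rows. The row sums of $M$ are at most $T=1$, so $\|\Xi\bar z\|\le\sqrt n$ for $\bar z\in[0,1]^V$.

Let $\Theta\subset\mathbb R^\rho$ be a grid of $(n/\zeta)^{O(\rho)}$ points such that every vector of norm at most $\sqrt n$ is within distance $\sqrt\zeta$ of $\Theta$. For $\theta\in\Theta$, define
$$F_\theta=F-\frac\lambda2\|\bar z\|^2-\frac12\|\Xi\bar z-\theta\|^2=\theta^{\top}\Xi\bar z-\frac12\|\theta\|^2-\frac12\|\Upsilon\bar z\|^2+\sum_\iota\mu_\iota\kappa_\iota.\tag{9}$$
This is a concave quadratic function, so it can be maximized over a polytope in polynomial time [18].

**Algorithm 1** Sample, Relax and Round

1. Set $k=\lceil2/\varepsilon\rceil$ and $\zeta=\delta/5$, and draw $\omega_1,\dots,\omega_N$.
2. For every guess $(K,\tau)$ and every $\theta\in\Theta$, maximize $F_\theta$ over $P(X(K,\tau))$.
3. Let $(x,z,\kappa)$ be the solution with the largest value in Step 2.
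4. Return $\mathrm{Round}(x)$.

All real numbers are computed to polynomially many bits. Rational approximations of $\Xi$ and $\Upsilon$ keep the last expression in (9) concave. We choose the precision so that Steps 2 and 3 lose at most $\zeta/2$, and so that rounding the sampling probabilities changes the expected benefit by at most $\zeta$.

### 5.4 Analysis

**Lemma 4.** *Suppose a guess and a point $(x,z,\kappa)\in P(X(K,\tau))$ are chosen as any function of the sample. Then, with expectations taken over the sample as well,*
$$\mathbb Ef(\mathrm{Round}(x))\ge(1-3/k)\,c^2\,\mathbb EF(x,z,\kappa)-3\zeta.$$

*Proof.* Given an accurate sample, Theorem 3 and Lemma 3(b) show that the expected benefit is at least $(1-3/k)c^2F-2\zeta$. Given any other sample, it is at least $0\ge(1-3/k)c^2F-1$. Now apply (4). $\square$

**Theorem 4** (Main theorem)**.** *Consider any instance of DABMP in an efficiently samplable triggering model. Let $\varepsilon,\delta\in(0,1)$ and $\lambda\ge0$, and let $\rho$ be the number of eigenvalues of $M$ greater than $\lambda$. Algorithm 1 returns a feasible allocation $C$ with*
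$$\mathbb Ef(C)\ge\big((1-1/e)^2-\varepsilon\big)\mathrm{OPT}-\frac\lambda2\sigma^*-\delta T,$$
*where $\sigma^*$ is the expected number of active users under $C^*$. Its running time is $|W|^{O(1/\varepsilon^3)}(n/\delta)^{O(\rho)}$ times a polynomial in the input size and $1/\delta$. In particular, for $\lambda=0$ the middle term vanishes and $\rho$ is the index of $b$.*

*Proof.* Scale $b$ and $\lambda$ together so that $T=1$. The running time follows by counting guesses and grid points.

Take $C'$ and its guess from Lemma 3(a). They do not depend on the sample. Let $\hat\sigma$ be the average number of users activated by $C^*$ in the $N$ realizations. At the point of $C'$ we have $F=\hat f(C')$ and $\|\bar z\|^2\le\sum_u\bar z_u\le\hat\sigma$. Moreover, some $\theta\in\Theta$ satisfies $\|\Xi\bar z-\theta\|^2\le\zeta$ there. Since $F\ge F_\theta$ everywhere and for every $\theta$, the point selected in Step 3 satisfies
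$$F\ge\hat f(C')-\frac\lambda2\hat\sigma-\zeta.$$
Taking expectations gives $\mathbb EF\ge(1-2/k)\mathrm{OPT}-\lambda\sigma^*/2-\zeta$. By Lemma 4, with one more $\zeta$ for finite precision,
$$\mathbb Ef(C)\ge(1-5/k)\,c^2\,\mathrm{OPT}-\frac\lambda2\sigma^*-5\zeta.$$
Finally, $5c^2/k<2/k\le\varepsilon$ and $5\zeta=\delta$. $\square$

**Corollary 1.** *Fix $\rho\ge1$ and $\varepsilon>0$. On well-conditioned instances of index at most $\rho$, DABMP has a randomized polynomial-time algorithm with expected ratio $(1-1/e)^2-\varepsilon$. Unless $\mathrm{NP}=\mathrm{RP}$, it has none with expected ratio $(1-1/e)^2+\varepsilon$.*

*Proof.* Let $\Lambda$ be the polynomial bound on $T/\mathrm{OPT}$. Apply Theorem 4 with $\lambda=0$, accuracy $\varepsilon/2$ and $\delta=\varepsilon/(2\Lambda)$. The second statement follows from Theorem 1. $\square$

Lemma 4 places no condition on $b$, so any approximation for the quadratic program transfers to DABMP. This gives a guarantee for every index.

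**Theorem 5.** *For every instance of DABMP in an efficiently samplable triggering model and every $\delta\in(0,1)$, one can find a feasible allocation $C$ with*
$$\mathbb Ef(C)\ge\frac{\mathrm{OPT}}{400\sqrt n}-\delta T$$
*in time polynomial in the input size and $1/\delta$.*

*Proof.* Take $k=6$ and $\zeta=\delta/5$. Fix the sample and a guess with polytope $X$. Let $Q$ be the convex set of vectors $\bar z$ arising in $P(X)$. Put
$$\ell=\max_{P(X)}\sum_\iota\mu_\iota\kappa_\iota,\qquad m=\max_{q\in Q}q^{\top}Mq.$$
Then $\max F\le\ell+m/2$. Since $M$ is entrywise nonnegative, linear programming finds a point with $F\ge\ell$.

Next we approximate $m$. Ignore coordinates that vanish on all of $Q$. For each remaining user $u$, let $q^{(u)}\in Q$ maximize coordinate $u$. By convex programming, find $q^{(0)}\in Q$ that maximizes $\sum_u\ln q_u$ within an additive $1$. This is an approximate proportionally fair point. For any $q\in Q$, comparing $q^{(0)}$ with $(nq^{(0)}+q)/(n+1)$ gives
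$$\ln\Big(1+\frac1n\sum_u\frac{q_u}{q^{(0)}_u}\Big)\le\sum_u\ln\Big(1+\frac{q_u}{nq_u^{(0)}}\Big)\le1+n\ln(1+1/n)\le2.$$
Hence $\sum_uq_u/q^{(0)}_u\le7n$.

Let $q^*$ attain $m$, and let $U$ be the set of users with $q_u^*>3\sqrt n\,q_u^{(0)}$. Then $|U|\le3\sqrt n$, and coordinatewise
$$q^*\le3\sqrt n\,q^{(0)}+\sum_{u\in U}q^{(u)}.$$
So one of the at most $n+1$ computed vectors, say $q$, has $q^{\top}Mq^*\ge m/(6\sqrt n)$. Solving one linear program for each computed vector, we find $q,q'\in Q$ with $q^{\top}Mq'\ge m/(6\sqrt n)$.

Average the two corresponding points of $P(X)$, halve $z$, and set $\kappa=0$. The result satisfies (5) and (6), because now $z\le1/2$. Its value is
$$F=\frac1{32}(q+q')^{\top}M(q+q')\ge\frac{m}{96\sqrt n}.$$
The better of our two points therefore has $F\ge\max F/(49\sqrt n)$.

Choose the best point over all guesses and round it. Lemma 3(a) gives $\mathbb EF\ge\frac23\mathrm{OPT}/(49\sqrt n)$. The theorem follows from Lemma 4, since $\frac12\cdot\frac23\cdot c^2/49>1/400$. $\square$

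## 6 Conclusion

On well-conditioned instances whose benefit matrix has a bounded number of positive eigenvalues, the approximation threshold of discount allocation for benefit maximization is $(1-1/e)^2$. The hard instances have deterministic cascades, free samples and uniform benefits. Within this class, therefore, random acceptance, unequal discounts and correlations in the cascade cost nothing further in the ratio.

For arbitrary benefits the same relaxation gives ratio $\Omega(1/\sqrt n)$, up to the additive sampling term; we do not claim that this is optimal. Our running times are polynomials of high degree, and a scalable algorithm with the same guarantees remains open.

## References

[1] Gao C, Gu S, Wang G. Discount Allocation for Benefit Maximization in Social Networks. In: IIKI 2025. DOI 10.4108/eai.18-12-2025.2365301.

[2] Kempe D, Kleinberg J, Tardos É. Maximizing the Spread of Influence through a Social Network. In: KDD; 2003. p. 137-46.

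[3] Wang Z, Yang Y, Pei J, Chu L, Chen E. Activity Maximization by Effective Information Diffusion in Social Networks. IEEE Transactions on Knowledge and Data Engineering. 2017;29(11):2374-87.

[4] Gao C, Gu S, Yang R, Yu J, Wu W, Xu D. Interaction-Aware Influence Maximization and Iterated Sandwich Method. Theoretical Computer Science. 2020;821:23-33.

[5] Guo J, Chen T, Wu W. Continuous Activity Maximization in Online Social Networks. arXiv:2003.11677; 2020.

[6] Lu W, Chen W, Lakshmanan LVS. From Competition to Complementarity: Comparative Influence Diffusion and Maximization. Proc VLDB Endow. 2015;9(2):60-71.

[7] Yang Y, Mao X, Pei J, He X. Continuous Influence Maximization: What Discounts Should We Offer to Social Network Users? In: SIGMOD; 2016. p. 727-41.

[8] Yuan J, Tang S. Adaptive Discount Allocation in Social Networks. In: MobiHoc; 2017.

[9] Cevallos A, Eisenbrand F, Zenklusen R. Max-Sum Diversity via Convex Programming. In: SoCG; 2016. arXiv:1511.07077.

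[10] Vavasis SA. Approximation Algorithms for Indefinite Quadratic Programming. Mathematical Programming. 1992;57:279-311.

[11] Borgs C, Brautbar M, Chayes J, Lucier B. Maximizing Social Influence in Nearly Optimal Time. In: SODA; 2014.

[12] Lakhotia K, Kempe D. Approximation Algorithms for Coordinating Ad Campaigns on Social Networks. arXiv:1908.09185; 2019.

[13] van den Berg J, Kesten H. Inequalities with Applications to Percolation and Reliability. Journal of Applied Probability. 1985;22(3):556-69.

[14] Kulik A, Shachnai H, Tamir T. Maximizing Submodular Set Functions Subject to Multiple Linear Constraints. In: SODA; 2009.

[15] Feige U. A Threshold of ln n for Approximating Set Cover. Journal of the ACM. 1998;45(4):634-52.

[16] Manurangsi P. Almost-Polynomial Ratio ETH-Hardness of Approximating Densest k-Subgraph. In: STOC; 2017.

[17] McDiarmid C. On the Method of Bounded Differences. In: Surveys in Combinatorics. Cambridge University Press; 1989. p. 148-88.

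[18] Kozlov MK, Tarasov SP, Khachiyan LG. The Polynomial Solvability of Convex Quadratic Programming. USSR Computational Mathematics and Mathematical Physics. 1980;20(5):223-8.
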